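# A Sampled Levenberg-Marquardt Method for Equations with Maximum Functions: Iteration Bounds Polylogarithmic in the Number of Pieces under a Slope Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levenberg-Marquardt methods for equations with finitely many maximum functions converge fast near a regular solution. However, the neighborhood shrinks when inactive pieces are nearly active, and reaching it can cost one iteration per piece. We give a randomized method for which neither effect occurs. Suppose that there are $n$ unknowns and $m$ pieces with Lipschitz gradients, and that a slope condition of Polyak-Łojasiewicz type, with condition number $\kappa$, holds on an explicit ball around the starting point. Then accuracy $\epsilon$ is reached in $O(n\log^2(2m\kappa)+\log\log(1/\epsilon))$ expected iterations, apart from a logarithmic term in the scaled initial residual. An iteration uses one singular value decomposition and two linear systems. A rejected step is replaced by gradient steps, whose number is also bounded. The bounds do not involve the values of the inactive pieces, and solutions need not be isolated. The slope condition holds near every solution covered by the Q-linear convergence theorem of Du and Gao.

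## 1. Introduction

Complementarity problems, Karush-Kuhn-Tucker systems, systems of inequalities, and Bellman equations can all be written as

$$H_i(x):=\max_{j\in J_i}f_{ij}(x)=0,\qquad i=1,\dots,p, \tag{1.1}$$

with finite sets $J_i$ and continuously differentiable *pieces* $f_{ij}:R^n\to R$. The number of pieces, $m=\sum_i|J_i|$, may be far larger than $n$. A *selection* is an element $\pi\in J_1\times\dots\times J_p$. Put $H=(H_1,\dots,H_p)^T$, $F_\pi=(f_{1\pi_1},\dots,f_{p\pi_p})^T$, and

$$\partial_\star H(x)=\{F_\pi'(x)\mid F_\pi(x)=H(x)\}. \tag{1.2}$$

For $p=n$, Du and Gao [1, Theorem 3.1], building on [2, 3], proved local Q-linear convergence of a Levenberg-Marquardt method with diagonal damping. Their proof requires nonsingularity of all $V\in\partial_\star H(x^\star)$ at the solution $x^\star$ and sufficiently accurate linear solves. Globalization was studied in [4]. Quadratic convergence is known under nonsingularity [3], under an error bound for smooth equations [5], and under piecewise error bounds for LP-Newton and Levenberg-Marquardt methods [6–8].

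These rates set in only after the inactive pieces have been told apart from the active ones, and the quantitative results reflect this. The $\log\log(1/\epsilon)$ bound of Charisopoulos and Davis [9] contains a semismoothness constant, which for (1.1) can blow up as a nonzero value $f_{ij}(x^\star)$ tends to zero. Roubal's quadratic estimates for complementarity problems [10] hold below a threshold of a similar nature, and the identification bounds in [11] use a radius of active-set stability. For minimization under a Polyak-Łojasiewicz condition, [12] gives a global linear rate, while its superlinear rates are asymptotic.

Bounds free of such thresholds are known for special affine problems. Policy iteration, which is Newton's method for discounted Bellman equations, has bounds of this kind, but they grow at least linearly with $m$ [13, 14]. In linear programming, Tardos [15] removed the dependence on the right-hand side (see also [16]), and Clarkson [17] reduced a problem with $m$ constraints to $O(n\log m)$ small random linear programs.

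We obtain a bound that is free of thresholds and polylogarithmic in $m$ for the nonlinear, nonconvex problem (1.1). Under the slope condition of Definition 2.1 and with Lipschitz gradients, the expected number of iterations is

$$O\big(n\log^2(2m\kappa)+\log(1+\chi)+\log\log(4+r_0/\epsilon)\big), \tag{1.3}$$

where $r_0$ is the initial residual and $\chi$ is a Kantorovich-type constant. The method needs in addition $O(\kappa^2\log 2m)$ gradient steps per iteration and $O(\chi)$ further ones in total. It uses none of the constants in the assumptions. To our knowledge, no such bound was available for (1.1). Methods that linearize only an active piece can need $m$ iterations even when $n=1$ and $\kappa=4$ (Example 4.1).

Several ingredients are borrowed. Treating nearly active pieces as equations is the active-set idea of [18], and rank truncation at nonisolated solutions is studied in [19]. Fitting a quantile of the residuals through small subsets comes from robust regression [20]. We draw the subsets by volume sampling [21, 22] and control leverage scores by a determinant, as in [23]. Discarding constraints as the error passes their scale goes back to [13, 15]. The new point is that a successful sample can fail to give a fast step only if the pieces about to be discarded carry a fixed share of a Gram determinant. We can therefore count decreases of volume instead of counting pieces.

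Section 2 introduces the slope condition and proves two lemmas. Section 3 contains the method and its convergence. Section 4 compares it with earlier methods on two examples.

## 2. Preliminaries

We write $a=(i,j)$ for the index of a piece and $F:R^n\to R^m$ for the vector of all pieces. An index set used as a subscript selects rows. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For $u\in R^m$ with blocks $u_i=(u_{ij})_{j\in J_i}$, let

$$\nu(u)=\Big(\sum_i\|u_i\|_q^2\Big)^{1/2},\qquad q=\max\{2,\lceil\log_2m\rceil\}.$$

Then $\|u\|_\infty\le\nu(u)\le\|u\|$ and $\|u_i\|_q\le2\|u_i\|_\infty$. Distances in $R^m$ are measured with $\nu$. Define

$$K=\{u\mid \max_ju_{ij}=0\text{ for all }i\},\qquad r(x)=\operatorname{dist}(F(x),K).$$

A nearest point of $K$ is $F(x)-R$, where $R$ is formed as follows. If $H_i(x)>0$, then $R_{ij}=\max\{f_{ij}(x),0\}$. If $H_i(x)\le0$, then $R_{ij}=H_i(x)$ for one maximizing index $j$, and $R_{ij}=0$ for the others. Hence

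$$\|H(x)\|\le r(x)=\nu(R)\le2\|H(x)\|.$$

If $r(x)>0$, let $\xi=\nabla\nu(R)$. The entries of $\xi$ have the same signs and support as those of $R$. For all $u\in R^m$,

$$\xi^TR=r(x),\qquad \xi^Tu\le\nu(u),\qquad \nu(R+u)^2\le r(x)^2+2r(x)\,\xi^Tu+(q-1)\nu(u)^2. \tag{2.1}$$

The last inequality is the sum over the blocks of the standard estimate $\phi(y+z)\le\phi(y)+\nabla\phi(y)^Tz+(q-1)\phi(z)$ for $\phi=\|\cdot\|_q^2$, $q\ge2$ [24]. We call $v=F'(x)^T\xi$ a *slope vector* at $x$. It is the gradient of $r$ wherever $r$ is differentiable.

**Definition 2.1.** The *slope condition* holds on a set $X$ with constant $c>0$ if $\|v\|\ge c$ for every slope vector $v$ at every $x\in X$ with $r(x)>0$.

For a closed ball $X$, fix $G\ge c$ and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ such that

$$\nu(F'(x)h)\le G\|h\|,\qquad \nu\big((F'(x)-F'(y))h\big)\le\omega(\|x-y\|)\|h\|$$

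for $x,y\in X$ and $h\in R^n$. Put $\kappa=G/c$. Twice a common bound for the norms $\|F_\pi'(x)\|$ can serve as $G$, so $G$ hides no factor depending on $m$. For $x,y\in X$ we have $\|\nabla f_a(x)\|\le G$ and

$$\nu\big(F(y)-F(x)-F'(x)(y-x)\big)\le\omega(\|y-x\|)\|y-x\|. \tag{2.2}$$

For a selection $\pi$, let $K_\pi=\{u\le0\mid u_{i\pi_i}=0\text{ for all }i\}$ and $S_\pi=F^{-1}(K_\pi)$. The solution set of (1.1) is the union of the sets $S_\pi$. The next hypothesis is the analogue for (1.1) of the piecewise error bound in [7].

**Proposition 2.2.** *Let $x^\star$ be a solution. Suppose that, for some $\beta>0$,*

$$\operatorname{dist}(x,S_\pi)\le\beta\operatorname{dist}(F(x),K_\pi) \tag{2.3}$$

*for all $x$ near $x^\star$ and all $\pi$ with $x^\star\in S_\pi$. Then the slope condition holds near $x^\star$. Condition (2.3) is satisfied if $\|x-x^\star\|\le\beta\|H(x)\|$ near $x^\star$. In particular, it is satisfied for some $\beta$ if $p=n$ and all $V\in\partial_\star H(x^\star)$ are nonsingular.*

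*Proof.* Let $x$ be near $x^\star$ with $r(x)>0$. Choose $\pi$ with $F_\pi(x)=H(x)$, using the index chosen for $R$ whenever $H_i(x)\le0$. Then $F(x)-R\in K_\pi$, and $x^\star\in S_\pi$ by continuity. A nearest point $y\in S_\pi$ to $x$ thus satisfies $\|x-y\|\le\beta r(x)$.

Negative entries of $\xi$ occur only at indices $(i,\pi_i)$, so $\xi^TF(y)\le0$. Also $\xi^TF(x)=\xi^TR=r(x)$. By (2.1) and (2.2),

$$r(x)\le\xi^T(F(x)-F(y))\le\big(\|v\|+\omega(\beta r(x))\big)\beta r(x).$$

Hence $\|v\|\ge1/(2\beta)$ near $x^\star$.

The second claim follows from $\|H(x)\|\le r(x)\le\operatorname{dist}(F(x),K_\pi)$. The last one follows from $H(x)=V(x-x^\star)+o(\|x-x^\star\|)$, where $V$ depends on $x$ and belongs to the finite set $\partial_\star H(x^\star)$. □

The slope condition can also hold globally, by an argument familiar for $P$-matrices (compare [25]).

**Proposition 2.3.** *Let $p\le n$, and let $V_\pi(x)$ consist of the first $p$ columns of $F_\pi'(x)$. Suppose that at each $x\in X$ the determinants of all $V_\pi(x)$ have the same nonzero sign and $\|V_\pi(x)^{-1}\|\le1/c$. Then the slope condition holds on $X$ with constant $c$.*

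*Proof.* Put $z_i=\sum_j\xi_{ij}$. No block of $\xi$ has entries of both signs. So the first $p$ entries of $v$ form the vector $V^Tz$, where row $i$ of $V$ is a convex combination, with weights $t_{ij}$, of the truncated gradients of the $f_{ij}$. Moreover, $r(x)=\xi^TR\le\|z\|\|H(x)\|$, so $\|z\|\ge1$.

The determinant and the adjugate are affine in each row. With $t_\pi=\prod_it_{i\pi_i}$, this gives

$$\det V=\sum_\pi t_\pi\det V_\pi\ne0,\qquad V^{-1}=\sum_\pi\frac{t_\pi\det V_\pi}{\det V}\,V_\pi^{-1}.$$

The last sum is a convex combination. Thus $\|V^{-1}\|\le1/c$ and $\|v\|\ge c$. □

A *gradient step* at a point $y$ with slope vector $v$ replaces $y$ by $y+th$, where $h=-v/\|v\|$ and $t$ is the first of $t_0,t_0/2,t_0/4,\dots$ such that

$$r(y+th)\le r(y)-\frac{t\|v\|}4,\qquad\text{with}\quad t_0=\frac{r(y)\|v\|}{(q-1)\,\nu(F'(y)h)^2}. \tag{2.4}$$

**Lemma 2.4.** *Let $r(x)>0$, and let the slope condition hold on a closed ball $X$ containing all points within $4r(x)/c$ of $x$. Let $t_*>0$ satisfy $\omega(t_*)\le c/4$, where $t_*=\infty$ is allowed if $\omega=0$. Then at most $9q\kappa^2+8r(x)/(ct_*)$ gradient steps lead from $x$ to a point $x^+$ with*

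$$r(x^+)\le r(x)/8,\qquad\|x^+-x\|\le4r(x)/c. \tag{2.5}$$

*Proof.* Inductively, (2.4) gives $\|y-x\|\le4(r(x)-r(y))/c$ for the current point $y$. By (2.1), $\|v\|\le\nu(F'(y)h)\le G$. Thus $t_0\le r(y)/\|v\|\le r(y)/c$, and all trial points lie in $X$.

For $t\le t_0$, (2.1) yields $\nu(R+tF'(y)h)^2\le r(y)^2-t\,r(y)\|v\|$. Since $F(y)-R\in K$, it follows from (2.2) that

$$r(y+th)\le r(y)-t\|v\|/2+\omega(t)t.$$

So (2.4) holds for $t\le\min\{t_0,t_*\}$. A step with $t=t_0$ multiplies $r$ by at most $1-1/(4(q-1)\kappa^2)$, and $\lceil4(q-1)\kappa^2\ln8\rceil\le9q\kappa^2$ such steps suffice. Every other step has $t>t_*/2$ and lowers $r$ by at least $ct_*/8$. □

We now describe the linear algebra of one iteration. Let a matrix $M$ with $n$ columns and a vector $b$ have rows indexed by a set $A$ with $|A|\le m$, and let $\lambda>0$. Let $U$ be the span of the right singular vectors of $M$ with singular values greater than $\lambda$. Write $s=\dim U$, and let $\Pi$ be the orthogonal projector onto $U$.

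Let the columns of $Z$ be these singular vectors, each divided by its singular value. Then $Y=MZ$ has orthonormal columns, and

$$\|Z\|\le1/\lambda,\qquad\|M(I-\Pi)\|\le\lambda.$$

Denote the rows of $Y$ by $y_a^T$. Call $O\subset A$ *light* if $\sum_{a\in O}\|y_a\|^2\le1/4$. For $d\in U$, put

$$\delta(d)=\min_{O\text{ light}}\ \max_{a\in A\setminus O}|b_a+M_ad|. \tag{2.6}$$

This is a weighted quantile of the residuals, and it is computed by sorting them.

By the Cauchy-Binet formula, the numbers $(\det Y_B)^2$, for $B\subset A$ with $|B|=s$, sum to one. A set $B$ drawn with these probabilities is a *volume sample*. For $D=A$ and $D=B$, let $d^D$ solve

$$\big(V^TV+\lambda^2(I-\Pi)\big)d=-V^Tb_D,\qquad V=M_D\Pi. \tag{2.7}$$

As $M_D$ is injective on $U$, the vector $d^D$ is the unique minimizer of $\|b_D+M_Dd\|$ over $U$. In particular, $b_B+M_Bd^B=0$. If $s=0$, we take $B=\emptyset$, $d^A=d^B=0$, and $\delta=0$.

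**Lemma 2.5.** (I) *For all $d,d'\in U$, one has $\|M(d-d')\|\le\sqrt{2m}\,(\delta(d)+\delta(d'))$.*

(II) *With probability at least $1/2$, a volume sample satisfies*

$$\delta(d^B)\le2m^{3/2}\delta(d)\quad\text{for all }d\in U. \tag{2.8}$$

*Proof.* We may assume $s\ge1$.

(I) Write $M(d-d')=Yz$, so that $\|M(d-d')\|=\|z\|$. Let $O$ and $O'$ attain the minimum in (2.6) for $d$ and $d'$. Splitting the sum according to whether $a\in O\cup O'$ gives

$$\|z\|^2=\sum_a(y_a^Tz)^2\le\tfrac12\|z\|^2+m(\delta(d)+\delta(d'))^2.$$

(II) The function $\delta$ is a minimum of finitely many nonnegative polyhedral functions. It therefore attains its least value $\delta^\circ$ at some $d^\circ\in U$, with a light set $O^\circ$. These objects do not depend on $B$. By the Cauchy-Binet formula,

$$\mathbb P(a\notin B)=\det(I-y_ay_a^T)=1-\|y_a\|^2.$$

Thus $B$ meets $O^\circ$ with probability at most $1/4$.

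For $a\notin B$, Cramer's rule shows that the entries of $y_a^TY_B^{-1}$ are $\pm\det Y_{B'}/\det Y_B$, where $B'$ arises from $B$ by exchanging one element for $a$. Each $B'$ arises in at most $s(|A|-s)$ ways. Hence

$$\mathbb E\sum_{a\notin B}\|y_a^TY_B^{-1}\|^2\le s(|A|-s)\le m^2/4.$$

By Markov's inequality, with probability at least $1/2$ the sum is at most $m^2$ and $B\cap O^\circ=\emptyset$. In that event, for $a\notin B\cup O^\circ$,

$$|b_a+M_ad^B|=\big|b_a+M_ad^\circ-y_a^TY_B^{-1}(b_B+M_Bd^\circ)\big|\le(1+m\sqrt s)\,\delta^\circ.$$

The residuals on $B$ vanish, and (2.8) follows. □

## 3. Sampled Levenberg-Marquardt method and its convergence

In its exact form, the method of [1] computes its step from

$$\big(V_k^TV_k+\operatorname{diag}(\lambda_i^{(k)}H_i(x_k))\big)d=-V_k^TH(x_k),\qquad V_k\in\partial_\star H(x_k). \tag{3.1}$$

We use (2.7) instead. Its damping matrix is diagonal in a basis of singular vectors, and its rows are taken from all nearly active pieces. We write $r_k=r(x_k)$ and assume $r_0>0$.

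**Sampled Levenberg-Marquardt Method**

*Step 1.* Given $x_0$, take a slope vector $v_0$ at $x_0$. Set $\tau_0=1/\|v_0\|$ and $k=0$.

*Step 2.* If $r_k=0$, stop. Otherwise put $\mu_k=1/(12\tau_k)$, $\lambda_k=\mu_k/(10m^2)$, and

$$A_k=\{a\mid f_a(x_k)\ge-r_k-2\tau_kr_k\|\nabla f_a(x_k)\|\}. \tag{3.2}$$

Draw a new volume sample $B$ for $A=A_k$, $M=F_A'(x_k)$, $b=F_A(x_k)$, and $\lambda=\lambda_k$.

*Step 3.* Given a tolerance $\eta_k\ge0$, use the two systems (2.7) to find $\tilde d_k\in U$ with

$$\delta(\tilde d_k)\le\min\{\delta(d^A),\delta(d^B)\}+\eta_kr_k. \tag{3.3}$$

Set $d_k=P_k\tilde d_k$, where $P_k$ is the orthogonal projector onto the span of the right singular vectors of $M$ with singular values greater than $\mu_k$.

*Step 4.* If $\|d_k\|\le\tau_kr_k$ and $r(x_k+d_k)\le r_k/8$, accept the step: set $x_{k+1}=x_k+d_k$ and $\tau_{k+1}=\tau_k$. Otherwise take gradient steps from $x_k$ until a point $x_{k+1}$ with $r_{k+1}\le r_k/8$ is reached. In that case let $\tau_{k+1}$ be the least of $\tau_k,2\tau_k,4\tau_k,\dots$ for which $\|x_{k+1}-x_k\|\le\tau_{k+1}r_k/6$.

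*Step 5.* Increase $k$ by one and return to Step 2.

The tolerance $\eta_k$ allows inexact solves. For $\eta_k=0$, one takes the better of $d^A$ and $d^B$.

Call iteration $k$ *lucky* if its sample satisfies (2.8). Conditionally on the past, this has probability at least $1/2$. Call it *fast* if its step is accepted and

$$r_{k+1}\le\theta_kr_k,\qquad\text{where}\quad\theta_k=10^6m^3\Big(\frac{\omega(55r_k/c)}c+\eta_k\Big). \tag{3.4}$$

For Lipschitz gradients and $\eta_k=O(r_k)$, this is a quadratic decrease. The factor $10^6m^3$ will enter the iteration count only through its logarithm.

**Theorem 3.1.** *Suppose that the slope condition holds with constant $c$ on $X=\{x\mid\|x-x_0\|\le55r_0/c\}$. Then the following statements hold for every outcome of the samples.*

(I) *The method is well defined. It stops at or converges to a solution $\bar x\in X$ of (1.1), and*

$$r_{k+1}\le r_k/8,\qquad r_k/G\le\|x_k-\bar x\|\le55r_k/c. \tag{3.5}$$

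(II) *All but finitely many iterations with $\theta_k\le1/8$ are fast.*

(III) *All but at most $N$ lucky iterations with $\theta_k\le1/8$ are fast. Here $N$ depends only on $n,m,\kappa$, and $N=O(n\log^2(2m\kappa))$ with an absolute implied constant.*

*Proof.* The proof has five parts.

*(a) Convergence.* We have $1/G\le\tau_0\le1/c$. Suppose that $\tau_k\le48/c$ and that $X$ contains the ball of radius $55r_k/c$ around $x_k$. By Lemma 2.4, Step 4 is well defined. If $\tau$ increases, then (2.5) gives $\tau_{k+1}r_k/12<4r_k/c$. Thus in all cases

$$\tau_{k+1}\le48/c,\qquad\|x_{k+1}-x_k\|\le\tau_{k+1}r_k. \tag{3.6}$$

Since $48+55/8<55$, the balls of radius $55r_k/c$ around $x_k$ are nested. Their radii tend to zero, and $r$ is $G$-Lipschitz on $X$. This proves (I). If the method stops, we extend the sequences $x_k,r_k,\tau_k,\lambda_k$ as constant sequences.

*(b) Changes of $\tau$.* Call $k$ *steady* if $\tau_{l+1}\le2^{l-k}\tau_k$ for all $l\ge k$. If $k$ is not steady, there is an interval $[k,l]$ with $\log_2(\tau_{l+1}/\tau_k)\ge l-k+1$. Choose such an interval for the first unsteady index, then for the first unsteady index beyond that interval, and so on. The intervals are disjoint, so at most $\log_2(48\kappa)$ indices are unsteady.

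For steady $k$, we have $\tau_{k+1}=\tau_k$, and (3.6) gives

$$\|\bar x-x_{k+1}\|\le\sum_{l>k}2^{l-k}8^{-(l-k-1)}\tau_kr_{k+1}=\tfrac83\tau_kr_{k+1}\le\tfrac13\tau_kr_k. \tag{3.7}$$

Consequently,

$$\|\bar x-x_k\|\le\tfrac43\tau_kr_k,\qquad\text{and}\quad\|\bar x-x_k\|\le\tfrac12\tau_kr_k\ \text{ if the step is rejected}. \tag{3.8}$$

*(c) A decreasing determinant.* Define

$$C_k=\{a\mid|f_a(\bar x)|\le152\kappa r_k\},\qquad Q_k=\lambda_k^2I+\sum_{a\in C_k}\nabla f_a(\bar x)\nabla f_a(\bar x)^T,$$

and let $T=1+\lceil\log_8(9120\kappa m^2)\rceil$. By (3.5),

$$|f_a(\bar x)|\le\frac{r_{k+1}}{60m^2}\qquad\text{for }a\in C_{k+T}. \tag{3.9}$$

The matrices $Q_k$ are nonincreasing in the semidefinite order. Since $c/(5760m^2)\le\lambda_k\le G$, their eigenvalues lie between $c^2/(5760m^2)^2$ and $2mG^2$. Telescoping gives

$$\sum_{k\ge0}\ln\frac{\det Q_k}{\det Q_{k+T}}\le nT\ln(10^8m^5\kappa^2).$$

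As $\ln(17/16)>1/17$, all but at most

$$N=\big\lceil17nT\ln(10^8m^5\kappa^2)+\log_2(48\kappa)\big\rceil$$

indices $k$ are steady and satisfy

$$\det Q_k\le\tfrac{17}{16}\det Q_{k+T}. \tag{3.10}$$

Fix a steady iteration $k$ with (3.10) and $\theta_k\le1/8$. We use the notation of Steps 2 and 3, dropping the index $k$ from $\tau,\mu,\lambda,P,\tilde d$. Put

$$e=\bar x-x_k,\qquad\rho=\frac{55r_k}c\,\omega\Big(\frac{55r_k}c\Big),\qquad\sigma=\frac{r_{k+1}}{60m^2}+\rho+\eta_kr_k.$$

By (2.2), $\rho$ bounds the linearization error at $x_k$ for the displacement $e$ and for every displacement of length at most $\tau r_k$. The definition of $\theta_k$ and (3.5) give

$$\rho+\eta_kr_k\le\frac{55\,\theta_kr_k}{10^6m^3},\qquad\sigma\le\frac{r_k}{240m^2}. \tag{3.11}$$

*(d) The set $O=A\setminus C_{k+T}$ is light.* We first show that

$$C_{k+T}\subset A\subset C_k. \tag{3.12}$$

For $a\in C_{k+T}$, (3.8), (3.9), and (3.11) give

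$$f_a(x_k)\ge-|f_a(\bar x)|-\rho-\|\nabla f_a(x_k)\|\|e\|\ge-r_k-2\tau r_k\|\nabla f_a(x_k)\|,$$

so $a\in A$. For $a\in A$, we have $-(1+96\kappa)r_k\le f_a(x_k)\le r_k$. Since $G\|e\|\le55\kappa r_k$, it follows that $a\in C_k$.

Now let $\bar M=F_A'(\bar x)$ and $Q=Q_{k+T}$. Because $\theta_k\le1/8$,

$$\|M-\bar M\|_F\le\sqrt m\,\omega(55r_k/c)\le\lambda/10.$$

Hence $\|\bar MZ\|\le11/10$. By (3.12), $Q\preceq\lambda^2I+\bar M^T\bar M$, and so

$$\|Q^{1/2}Z\|^2\le1+(11/10)^2<9/4.$$

Again by (3.12), $\bar M_O^T\bar M_O\preceq Q_k-Q$. We apply the inequality $\operatorname{tr}W\le\det(I+W)-1$ to the positive semidefinite matrix $W=Q^{-1/2}(Q_k-Q)Q^{-1/2}$. With (3.10), this gives $\|\bar M_OQ^{-1/2}\|_F^2\le1/16$. Therefore

$$\|Y_O\|_F\le\|\bar M_OQ^{-1/2}\|_F\|Q^{1/2}Z\|+\|M-\bar M\|_F\|Z\|\le\tfrac38+\tfrac1{10}<\tfrac12,$$

and $O$ is light.

*(e) If the iteration is lucky or $O=\emptyset$, then it is fast.* Let $w=\|(I-P)e\|$. The range of $P$ lies in $U$, so $\|(I-\Pi)e\|\le w$. By (3.9),

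$$|b_a+M_a\Pi e|\le\gamma:=\frac{r_{k+1}}{60m^2}+\rho+\lambda w\qquad\text{for }a\in A\setminus O.$$

By (d), $\delta(\Pi e)\le\gamma$. If the iteration is lucky, then $\delta(d^B)\le2m^{3/2}\gamma$. The vector $e$ depends on the present and future samples, but this causes no difficulty because (2.8) holds for all $d\in U$ simultaneously. If $O=\emptyset$, then

$$\delta(d^A)\le\|b+Md^A\|\le\|b+M\Pi e\|\le\sqrt m\,\gamma.$$

In either case, (3.3) and Lemma 2.5(I) yield

$$\zeta:=\|M(\tilde d-\Pi e)\|\le\sqrt{2m}\,(3m^{3/2}\gamma+\eta_kr_k)\le5m^2\sigma+\mu w/2.$$

We have $d_k-Pe=P(\tilde d-\Pi e)$, and $P$ commutes with $M^TM$. Hence $\|M(d_k-Pe)\|\le\zeta$ and $\|d_k-Pe\|\le\zeta/\mu$. Using $\|M(I-P)\|\le\mu=1/(12\tau)$ and $w\le\|e\|$, we obtain

$$\|d_k\|\le\tfrac32\|e\|+60m^2\tau\sigma,\qquad\|M(d_k-e)\|\le5m^2\sigma+\frac w{8\tau}. \tag{3.13}$$

Suppose that $\|d_k\|\le\tau r_k$. By (3.2), the entries of $u=F(x_k)+F'(x_k)d_k$ outside $A$ are negative. By (3.12), $A$ contains every piece that vanishes at $\bar x$. So the vector that equals $F(\bar x)$ on $A$ and $u$ outside $A$ belongs to $K$. Comparing $F(x_k+d_k)$ with this vector gives

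$$r(x_k+d_k)\le\|M(d_k-e)\|+2\rho\le7m^2\sigma+\frac w{8\tau}. \tag{3.14}$$

If the step were rejected, (3.8) would give $w\le\|e\|\le\tau r_k/2$. Then (3.11) and (3.13) would give $\|d_k\|\le\tau r_k$, and (3.14) would give

$$r(x_k+d_k)\le\Big(\frac7{240}+\frac1{16}\Big)r_k<\frac{r_k}8.$$

Both tests in Step 4 would be passed, a contradiction. Thus the step is accepted.

Since $Pd_k=d_k$, (3.7) now gives $w\le\|e-d_k\|\le\frac83\tau r_{k+1}$. Substitution in (3.14) yields

$$r_{k+1}\le\Big(\frac7{60}+\frac13\Big)r_{k+1}+7m^2(\rho+\eta_kr_k).$$

By (3.11), $r_{k+1}\le13m^2(\rho+\eta_kr_k)\le\theta_kr_k$. So the iteration is fast.

Together with the count in (c), this proves (III). For all large $k$ we have $C_k=C_{k+T}$, so $O=\emptyset$ by (3.12). This proves (II). □

**Theorem 3.2.** *In addition to the hypothesis of Theorem 3.1, suppose that $\omega(t)=Lt$ and $\eta_k\le Lr_k/c^2$, for instance $\eta_k=0$. Put $\chi=Lr_0/c^2$. For $\epsilon>0$, let $k_\epsilon$ be the first index with $r_k\le\epsilon$, so that $\|H(x_{k_\epsilon})\|\le\epsilon$. Then there is a nonrandom number $S$ of order (1.3), with an absolute implied constant, such that*

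$$\mathbb E\,k_\epsilon\le2S,\qquad\mathbb P(k_\epsilon>t)\le\exp(-t/8)\quad\text{for all integers }t\ge4S.$$

*The first $k_\epsilon$ iterations use at most $9q\kappa^2k_\epsilon+37\chi$ gradient steps. If the pieces are affine and $\eta_k=0$, the same conclusions hold with $\epsilon=0$, $\chi=0$, and $S=N+1$.*

*Proof.* We have $\theta_k\le\alpha r_k$ with $\alpha=56\cdot10^6m^3L/c^2$. By (3.5), $\alpha r_k\le1/8$ for all

$$k\ge k_*:=\lceil\log_8(1+8\alpha r_0)\rceil.$$

Each fast iteration gives $\alpha r_{k+1}\le(\alpha r_k)^2$, and no iteration increases the residual. After $j$ fast iterations with $k\ge k_*$, the residual is therefore at most $8^{-(2^j-1)}r_0$. This is at most $\epsilon$ for $j=\lceil\log_2\log_2(4+r_0/\epsilon)\rceil$. In the affine case, $L=0$ and $k_*=0$, and one fast iteration gives an exact solution, so we take $j=1$.

By Theorem 3.1(III), at most $S=k_*+N+j$ iterations before $k_\epsilon$ are lucky. The event $k_\epsilon>k$ is determined before the sample of iteration $k$ is drawn. Hence

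$$\tfrac12\,\mathbb E\,k_\epsilon\le\sum_{k\ge0}\mathbb P(k_\epsilon>k\text{ and iteration }k\text{ is lucky})\le S.$$

Declare the indices after termination lucky. The number of lucky indices among the first $t$ then stochastically dominates a binomial variable with parameters $t$ and $1/2$. If $k_\epsilon>t\ge4S$, this number is at most $t/4$. Hoeffding's inequality gives the tail bound.

Finally, apply Lemma 2.4 with $t_*=c/(4L)$ and use $\sum_k32Lr_k/c^2\le37\chi$. □

Thus an affine system satisfying the hypothesis of Theorem 3.1 is solved exactly with $O(n\log^2(2m\kappa))$ linear systems and $O(n\kappa^2\log^3(2m\kappa))$ gradient steps in expectation. Under Proposition 2.3, this holds for every starting point and all constant terms of the pieces. In the local setting of [1], we obtain the following.

**Corollary 3.3.** *Let $x^\star$ be a solution at which (2.3) holds, and let $x_0$ be sufficiently close to $x^\star$. Then Theorem 3.1 applies. Every infinite run converges Q-superlinearly to a solution if $\eta_k\to0$. It converges Q-quadratically if the gradients are locally Lipschitz and $\eta_k=O(r_k)$. If $p=n$ and all $V\in\partial_\star H(x^\star)$ are nonsingular, these conclusions hold with limit $x^\star$.*

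*Proof.* By Proposition 2.2, the slope condition holds on a neighborhood of $x^\star$, which contains $X$ when $x_0$ is close to $x^\star$. If $\eta_k\to0$, then $\theta_k\to0$. Theorem 3.1(II) and (3.5) give

$$\|x_{k+1}-\bar x\|\le55\kappa\theta_k\|x_k-\bar x\|$$

for large $k$. In the Lipschitz case with $\eta_k=O(r_k)$, we have $\theta_k=O(\|x_k-\bar x\|)$. Under nonsingularity, $x^\star$ is an isolated solution. □

**Remark 3.4.** Suppose that iteration $k$ draws $\lceil2\log_2(k+2)\rceil$ independent samples and keeps the one with the least $\delta(d^B)$. It is then unlucky with probability at most $(k+2)^{-2}$. The inequality in (3.4) is automatic when $\theta_k>1/8$. Under the hypothesis of Theorem 3.1, the expected number of iterations of the entire run that violate it is therefore at most $N+1$.

**Remark 3.5.** The slope condition implies a local error bound, by (3.5). It thus excludes singular equations such as $x_1^2=0$, which the theorem of [1] excludes as well. Our analysis assumes exact arithmetic, and we have not tried to optimize the numerical constants or the powers of the logarithms.

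## 4. Examples

The following comparisons are analytic; we report no numerical experiments. Both examples satisfy the nonsingularity hypothesis of [1]. The first concerns the number of pieces, and the second the radius of convergence.

**Example 4.1.** Let $n=p=1$, $m\ge2$, and

$$f_j(x)=a_j(x-z_j),\qquad a_j=2-j/m,\qquad z_j=(2m)^{-j},\qquad j=1,\dots,m.$$

The solution is $z_m$. Starting from $x_0=z_0=1$, consider any iteration

$$x_{k+1}=x_k-t_k\frac{a_jH(x_k)}{a_j^2+\sigma_k},\qquad f_j(x_k)=H(x_k),\quad\sigma_k\ge0,\quad0<t_k\le1.$$

This includes Newton's method, the piecewise Levenberg-Marquardt method, and (3.1) with positive parameters, with or without backtracking.

Suppose that $k<m$ and $x_k\ge z_k$. For $l\ge k+2$,

$$f_l(x_k)<\Big(a_{k+1}-\frac1m\Big)x_k\le a_{k+1}\Big(1-\frac1{2m}\Big)x_k\le f_{k+1}(x_k).$$

So the active index satisfies $j\le k+1$. Since $H(x_k)>0$, we get $x_{k+1}\ge z_j\ge z_{k+1}$. By induction, $H(x_k)\ge z_{m-1}-z_m>z_m$ for all $k<m$. Accuracy $\epsilon=z_m$ thus requires at least $m$ iterations, although $\log\log(1/\epsilon)=O(\log m)$.

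Proposition 2.3 applies with $c=1$, and we may take $G=4$. By Theorem 3.2, the sampled method with $\eta_k=0$ finds the exact solution in $O(\log^2m)$ iterations and $O(\log^3m)$ gradient steps in expectation.

**Example 4.2.** We rescale a cycling example of Ben Gharbia and Gilbert [26]. For $t>0$, let

$$H_i(x)=\max\{-x_i,\,-x_i-2x_{i-1}-t\},\qquad i=1,2,3,$$

with indices taken modulo $3$. Then $x^\star=0$ is a solution and $\partial_\star H(0)=\{-I\}$.

Let $e_i$ be the $i$th unit vector. Within distance $t/4$ of $-te_i$, the second piece is the only active one in equation $i+1$, and the first piece is the only active one in the other two equations. The zero of this selection is $-te_{i+1}$.

For bounded parameters $\lambda_i^{(k)}$, the damping in (3.1) is $O(t)$ there, so the next iterate is $-te_{i+1}+O(t^2)$. For small $t$, iteration (3.1) started at $-te_1$ therefore stays within $t/4$ of the cycle $-te_1,-te_2,-te_3$. Its radius of convergence is at most $t$.

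The selection Jacobians do not depend on $t$, and their determinants are $-1$ or $-9$. By Proposition 2.3 and Theorem 3.2, the sampled method with $\eta_k=0$ solves this system exactly from every starting point. The expected numbers of iterations and gradient steps are bounded independently of $t$ and $x_0$.
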